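# Error-free lattice piecewise affine expressions of generic input-constrained linear MPC in output-polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic sampling algorithm is given that returns disjunctive and conjunctive lattice piecewise affine (PWA) expressions equal to the control law of linear model predictive control (MPC). It needs neither a completeness assumption on the samples nor a statistical test. The problems considered have input bounds, optional quadratic soft output constraints, an invertible state matrix, positive definite weights and a diagonal input weight. The domain is the whole state space, or any polyhedron invariant under translation along one direction determined by the plant.

For almost all problem data, the running time is the number $M$ of distinct affine functions of the control law times a polynomial in the input size. The number of critical regions can be exponentially larger than $M$. Without soft constraints, for every such plant and almost all weights, the running time is polynomial in the input size and the size of the smallest error-free pair of lattice expressions. For almost all single-input, input-constrained linear quadratic regulators on an invariant polytope, a sufficient horizon $N$ gives at most $2NM+1$ critical regions.

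Finally, deciding whether a given expression is error-free is coNP-hard if the domain is an arbitrary hyperbox, if one hard state constraint is added, or if the exceptional weights are admitted.

## 1 Introduction

Linear MPC computes a sequence of inputs by quadratic programming (QP) and applies the first of them. The optimal sequence is a continuous PWA function of the state, and explicit MPC computes it offline by listing its critical regions [1]. Only the first input reaches the plant, and many critical regions can share one affine function for that input. The object that is computed may therefore be much larger than the controller that is needed.

Several methods remove this redundancy. Regions with a common affine function can be merged [2], saturated regions can be replaced by clipping [3], and the control law can be rewritten as a lattice PWA expression [4, 5]. All of these start from the complete explicit solution. The solution itself can be computed by traversing adjacent regions [6, 7], and the traversal in [6] is output-sensitive for problems in general position. Its output, however, is the list of all critical regions.

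Xu, Lou, De Schutter and Xiong [8] proposed to bypass that list. They sample states, record the local affine functions, and build a disjunctive and a conjunctive lattice approximation. If all distinct affine functions have been sampled and the two approximations coincide, both equal the control law. For the first hypothesis they give a necessary condition, and they test the second on random points. Their work raises a basic question: can the exact control law be computed, with a proof of exactness, at a cost governed by the size of the law itself?

This paper answers the question for input-constrained problems satisfying Assumption 1 below. Let $b$ be a column of the input matrix and let $d=A^{-1}b$. Along every line parallel to $d$, the corresponding input decreases from its upper bound to its lower bound. The regions in which it is unsaturated thus form a connected layer, and this layer determines the control law everywhere. The results are as follows.

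1. On every polyhedron invariant along $d$, an algorithm that explores only this layer returns two error-free lattice expressions (Theorem 6).
2. For almost all data, its cost is linear in the number of distinct affine functions. Without soft constraints, for every plant and almost all weights, its cost is polynomial in the size of the smallest error-free pair of lattice expressions (Theorem 9). The remaining factors are polynomial in the input size, including the state dimension and the horizon.
3. For one input and no soft constraints, the critical regions on a shift-invariant domain number at most one plus $2N$ times the unsaturated ones (Theorem 10). This extends the result for almost all data to bounded invariant domains of the constrained regulator.
4. Unless P = NP, there is no output-polynomial algorithm for arbitrary hyperboxes, for hard state constraints, or for all weights (Theorem 12). In particular, the completeness hypothesis of [8] is coNP-hard to verify.

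I know of no earlier algorithm for this class whose running time is bounded by a polynomial in the input size and the size of the feedback law.

Several ingredients are known. Stepping across facets is standard in parametric programming, and the distinction between saturated and unsaturated regions is the basis of [3]. The stagewise structure of optimal active sets used in Theorem 10 was studied by Mönnigmann [9]. The reductions in Theorem 12 encode a cut function by saturations, as in the hardness results for Lipschitz constants of parametric QPs [10] and for shallow ReLU networks [11].

Section 2 fixes the problem and the notation. Section 3 constructs the expressions, and Section 4 analyzes the complexity. Section 5 gives two examples, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Explicit linear MPC problem

For a state $x_0=x\in\mathbb R^n$, consider

$$
\begin{aligned}
\min\;& \tfrac12\sum_{k=0}^{N-1}u_k^TRu_k+\tfrac12\sum_{k=1}^{N-1}x_k^TQx_k+\tfrac12x_N^TPx_N+\tfrac12\sum_{k=1}^{N}\|Cx_k-v_k\|^2\\
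\text{s.t. }& x_{k+1}=Ax_k+Bu_k,\qquad u_k\in\mathcal U\subset\mathbb R^{n_u},\qquad v_k\in\mathcal Y\subset\mathbb R^{n_y}.
\end{aligned}\tag{1}
$$

The last sum penalizes the squared distance of $Cx_k$ from $\mathcal Y$. These soft constraints are absent when $n_y=0$.

**Assumption 1.** The matrix $A$ is invertible and $B$ has no zero column. The weights $Q,P,R$ are positive definite and $R$ is diagonal. The sets $\mathcal U$ and $\mathcal Y$ are bounded hyperboxes with the origin in their interiors.

This assumption is in force throughout. Invertibility holds for every plant obtained by sampling a delay-free continuous-time system.

Stack the $u_k$ and $v_k$ into $z\in\mathbb R^p$, where $p=N(n_u+n_y)$. Then (1) becomes

$$
\min_z\ \tfrac12z^THz+x^TFz\qquad\text{s.t.}\quad \underline z\le z\le\bar z,\tag{2}
$$

with $H\succ0$. The optimizer $z^*(x)$ is continuous and PWA [1]. Write $g=Hz+F^Tx$ for the gradient and $g^*(x)$ for its value at $z^*(x)$.

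The inputs are treated one at a time, so it suffices to study

$$f(x)=z_1^*(x),$$

the first component of $u_0^*$. Let $b$ be the first column of $B$ and let $\rho=R_{11}$. Let $\underline u<0<\bar u$ be the bounds on $z_1$, and let $\operatorname{sat}$ denote projection onto $[\underline u,\bar u]$. The domain $\Omega$ is always a full-dimensional polyhedron.

The *pattern* of a state $x$ is the vector $\sigma(x)\in\{-,0,+\}^p$ recording whether each $z_j^*(x)$ is at its lower bound, strictly between its bounds, or at its upper bound. To *sample* $x$ means to solve (2) and record this pattern.

For any $\sigma\in\{-,0,+\}^p$, call $j$ *free* if $\sigma_j=0$. Let $z^\sigma(x)$ be the unique solution of

$$
z_j=\underline z_j\ \ (\sigma_j=-),\qquad g_j=0\ \ (\sigma_j=0),\qquad z_j=\bar z_j\ \ (\sigma_j=+).\tag{3}
$$

It is affine in $x$. Put $\ell_\sigma=z_1^\sigma$. The remaining optimality conditions are $\underline z_j\le z_j\le\bar z_j$ for free $j$, $g_j\ge0$ for $\sigma_j=-$, and $g_j\le0$ for $\sigma_j=+$. At $z^\sigma(x)$ they become at most $2p$ affine inequalities $h_{\sigma,l}(x)\ge0$, and

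$$
\Gamma_\sigma:=\{x\in\Omega: h_{\sigma,l}(x)\ge0\text{ for all }l\}=\{x\in\Omega:z^*(x)=z^\sigma(x)\}.
$$

A pattern $\sigma$ *occurs* if it is the pattern of all states in some nonempty open subset of $\Omega$. Then $\Gamma_\sigma$ is a *critical region*. All its interior points have pattern $\sigma$, because an affine function that is nonnegative on $\Gamma_\sigma$ and positive somewhere on it is positive in its interior. The critical regions thus have disjoint interiors, and they cover $\Omega$.

A critical region is *unsaturated* if $\sigma_1=0$. Three numbers will be compared, all counted on $\Omega$:

- $r$, the number of critical regions;
- $\nu$, the number of unsaturated critical regions;
- $M$, the number of distinct functions $\ell_\sigma$ among the occurring patterns.

Two regions are *adjacent* if they share a facet. The next lemma needs no nondegeneracy assumption. It reflects the structure of Robinson's normal manifold [12].

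**Lemma 1.**

(a) Let $\bar x\in\operatorname{int}\Omega$ lie in the relative interior of a facet of a critical region $\Gamma_\sigma$. Exactly one other critical region contains $\bar x$. It contains the whole facet, together with a half-ball around $\bar x$ on the other side of it.

(b) Let $O\subset\Omega$ be open and connected. Any two critical regions meeting $O$ are joined by a chain of adjacent regions whose common facets meet $O$.

*Proof.* (a) The regions are closed and cover $\Omega$, so some region $\Gamma_{\sigma'}\ne\Gamma_\sigma$ contains $\bar x$. On $\Gamma_\sigma$, each of the functions $z_j^*-\underline z_j$, $\bar z_j-z_j^*$ and $g_j^*$ is affine and does not change sign. If one of them vanishes at $\bar x$, it therefore vanishes on the facet. Hence $z^*$ satisfies (3) for $\sigma'$ on the whole facet, and the facet lies in $\Gamma_{\sigma'}$.

The region $\Gamma_{\sigma'}$ is convex and full-dimensional, and its interior misses $\Gamma_\sigma$. It thus lies on the other side of the facet and contains a half-ball there. Two such regions would have overlapping interiors.

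(b) Removing from $O$ all faces of regions of dimension at most $n-2$ leaves a connected open set. By (a), each remaining point lies in one region only, or in exactly two regions and on their common facet. If the regions meeting $O$ fell into two classes with no such facet between them, this connected set would split into two disjoint, nonempty, relatively closed parts. ∎

Running times refer to rational data and a rational domain, of total encoding length $L$, with $N$ in unary. Linear programs (LPs) and convex QPs are solvable exactly in polynomial time [14]. The counts of LPs and QPs below also hold for real data.

### 2.2 Lattice PWA representation

A *lattice expression* is built from affine functions, its *literals*, by taking maxima and minima. The disjunctive and conjunctive forms are

$$
f_{\rm d}=\max_{i=1,\dots,N_{\rm d}}T_i,\qquad f_{\rm c}=\min_{k=1,\dots,N_{\rm c}}S_k,
$$

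where each *term* $T_i$ is a minimum of literals and each term $S_k$ is a maximum of literals. Unlike in [8], the literals are not required to be local affine functions of $f$. An expression is *error-free* if it equals $f$ on $\Omega$.

**Lemma 2.**

(a) Every error-free lattice expression has at least $M$ literals.

(b) Suppose that adjacent unsaturated regions always have different affine functions. If $f_{\rm d}$ and $f_{\rm c}$ are error-free, then $\nu\le N_{\rm d}N_{\rm c}$.

*Proof.* (a) At every point the expression equals one of its literals. Finitely many hyperplanes cannot cover a critical region, so each occurring $\ell_\sigma$ is a literal.

(b) The polyhedra $D_{ik}=\{x\in\Omega:T_i(x)\ge S_k(x)\}$ cover $\Omega$. Since $T_i\le f\le S_k$, the function $f$ is both concave and convex on $D_{ik}$, hence affine there.

Every unsaturated region meets one of the open convex sets

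$$O_{ik}=\{x\in\operatorname{int}D_{ik}:\underline u<f(x)<\bar u\}.$$

If two regions met the same $O_{ik}$, Lemma 1(b) would give adjacent unsaturated regions with the same affine function. ∎

## 3 Lattice PWA expression of the explicit linear MPC control law

### 3.1 The set in which sample points are needed

Put $d=A^{-1}b$. The domain is a *$d$-cylinder* if $\Omega+\mathbb Rd=\Omega$. The whole state space is a $d$-cylinder, and so is $\Omega_0+\mathbb Rd$ for any hyperbox $\Omega_0$.

Apart from $\frac12\rho z_1^2$, the cost in (1) depends on $x$ and $z_1$ only through $y=Ax+bz_1$. This part of the cost is a positive definite quadratic form in $(y,z_2,\dots,z_p)$. Let $V(y)$ be its minimum over the admissible $z_2,\dots,z_p$. The function $V$ is strongly convex. It is continuously differentiable by Danskin's theorem, since the minimizer is unique and ranges over a fixed compact set. Moreover,

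$$
f(x)=\arg\min_{\underline u\le u\le\bar u}\ \tfrac12\rho u^2+V(Ax+bu).\tag{4}
$$

**Lemma 3.** For every $x$ there are $t_-<t_+$ such that $t\mapsto f(x+td)$ equals $\bar u$ for $t\le t_-$, decreases strictly on $[t_-,t_+]$, and equals $\underline u$ for $t\ge t_+$.

*Proof.* The function $\varphi(\alpha)=b^T\nabla V(Ax+\alpha b)$ is continuous, strictly increasing and onto $\mathbb R$. Hence $\psi(\alpha)=\operatorname{sat}(-\varphi(\alpha)/\rho)$ has the shape described in the lemma.

Since $Ad=b$, the optimality condition of (4) at $x+td$ reads $u=\psi(t+u)$. Therefore

$$
f\big(x+(\alpha-\psi(\alpha))d\big)=\psi(\alpha)\qquad\text{for all }\alpha.\tag{5}
$$

The map $\alpha\mapsto\alpha-\psi(\alpha)$ is an increasing homeomorphism of $\mathbb R$, which proves the claim. ∎

**Lemma 4.** Let $\Omega$ be a $d$-cylinder. Any two unsaturated regions are joined by a chain of adjacent unsaturated regions.

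*Proof.* Let $O=\{x\in\operatorname{int}\Omega:\underline u<f(x)<\bar u\}$. By Lemma 3, every line in $\operatorname{int}\Omega$ parallel to $d$ meets $O$ in a nonempty interval.

Suppose that $O$ were the disjoint union of two nonempty open sets. Each interval would lie in one of them. Their projections along $d$ would then be disjoint nonempty open sets covering the convex projection of $\operatorname{int}\Omega$, which is impossible. So $O$ is connected.

The regions meeting $O$ are exactly the unsaturated ones, and Lemma 1(b) applies. ∎

### 3.2 Lattice terms based on sample points

Let $K=p\,(1+\operatorname{tr}H)\operatorname{tr}H^{-1}$. For an occurring pattern $\sigma$, define

$$
T_\sigma=\min\Big\{\ell_\sigma,\ \min_l(\ell_\sigma+Kh_{\sigma,l})\Big\},\qquad
S_\sigma=\max\Big\{\ell_\sigma,\ \max_l(\ell_\sigma-Kh_{\sigma,l})\Big\}.
$$

If $\sigma_1=0$, define also

$$
\hat T_\sigma(x)=\max_{t\ge0}T_\sigma(x+td),\qquad \hat S_\sigma(x)=\min_{t\ge0}S_\sigma(x-td).
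$$

These extrema are attained, because $\ell_\sigma$ has negative slope along $d$ by Lemma 3. The extension along $d$ lets one term cover saturated regions that are never visited.

**Lemma 5.**

(a) $T_\sigma\le f\le S_\sigma$ on $\mathbb R^n$, with equality on $\Gamma_\sigma$.

(b) If $\sigma_1=0$, then $T_\sigma\le\hat T_\sigma\le f\le\hat S_\sigma\le S_\sigma$. The function $\hat T_\sigma$ is a minimum, and $\hat S_\sigma$ a maximum, of at most $(p+1)^2$ affine functions computable in polynomial time.

*Proof.* (a) The argument is the standard residual bound of Pang [13]. Fix $x$, let $z=z^\sigma(x)$, and let $g$ be the gradient at $z$. Let $w$ be the projection of $z-g$ onto the box in (2). Put $\delta=z-w$ and $e=z-z^*$.

Optimality of $z^*$ gives $g^{*T}(w-z^*)\ge0$. The projection property gives $(g-\delta)^T(w-z^*)\le0$. Subtracting yields $(He-\delta)^T(e-\delta)\le0$, so

$$
\lambda_{\min}(H)\,\|e\|\le(1+\|H\|)\,\|\delta\|.
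$$

Let $\omega=\max\{0,\max_l(-h_{\sigma,l}(x))\}$. For free $j$, the number $|\delta_j|$ is the violation of the bounds on $z_j$. For the other $j$, it is at most the violation of the sign condition on $g_j$. Thus $|\delta_j|\le\omega$ for all $j$, and $|\ell_\sigma(x)-f(x)|\le K\omega$. This proves (a), since $T_\sigma=\ell_\sigma-K\omega$ and $S_\sigma=\ell_\sigma+K\omega$.

(b) For $t\ge0$, part (a) and Lemma 3 give $T_\sigma(x+td)\le f(x+td)\le f(x)$. Hence $T_\sigma\le\hat T_\sigma\le f$.

Write $T_\sigma=\min_j a_j$, with at most $2p+1$ literals, and let $\alpha_j$ be the slope of $a_j$ along $d$. Eliminate $t$ from the system $t\ge0$, $\beta\le a_j(x)+\alpha_jt$ for all $j$. This shows that $\hat T_\sigma$ is the minimum of the functions

$$
a_k\quad(\alpha_k\le0),\qquad\qquad \frac{\alpha_ja_k-\alpha_ka_j}{\alpha_j-\alpha_k}\quad(\alpha_j>0>\alpha_k).
$$

If $q$ slopes are positive, there are at most $(q+1)(2p+1-q)\le(p+1)^2$ such functions. The argument for $\hat S_\sigma$ is symmetric. ∎

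A set $\mathcal S$ of occurring patterns with first entry $0$ now defines

$$
\hat f_{\rm d}=\max\Big\{\underline u,\ \max_{\sigma\in\mathcal S}\hat T_\sigma\Big\},\qquad
\hat f_{\rm c}=\min\Big\{\bar u,\ \min_{\sigma\in\mathcal S}\hat S_\sigma\Big\}.\tag{6}
$$

### 3.3 Re-sampling

The step length $\eta>0$ in the following algorithm is specified in the proof of Theorem 6.

**Algorithm 1.** Construction of error-free lattice PWA expressions.

*Input:* problem (1) and a $d$-cylinder $\Omega$.
*Output:* the expressions (6).

1. Find $x^\circ\in\operatorname{int}\Omega$. Minimize $V(Ax^\circ+tb)$ over $t$, and put $x'=x^\circ+td$ for the minimizing $t$.
2. Sample $x'+(\eta,\eta^2,\dots,\eta^n)$. Let $\mathcal S$ consist of its pattern.
3. While $\mathcal S$ contains an unprocessed pattern $\sigma$, process each facet of $\Gamma_\sigma$ that meets $\operatorname{int}\Omega$:
   - compute a point $\bar x$ in its relative interior and an outer normal $a$;
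   - sample $\bar x+\eta a$, and add the pattern to $\mathcal S$ if its first entry is $0$.
4. Return (6).

**Theorem 6.** Let Assumption 1 hold and let $\Omega$ be a $d$-cylinder. Algorithm 1 returns expressions with

$$
\hat f_{\rm d}(x)=f(x)=\hat f_{\rm c}(x)\qquad\text{for all }x\in\Omega.
$$

Each has $\nu+1$ terms of at most $(p+1)^2$ literals. The algorithm solves at most $2p\nu+2$ QPs and $2p\nu+1$ LPs, and it runs in time $\nu\cdot\operatorname{poly}(L)$.

*Proof.* **Implementation.** Step 1 needs one LP and one strictly convex QP in $(t,z_2,\dots,z_p)$. At its solution $b^T\nabla V=0$, so $f(x')=0$ by (5).

By Cramer's rule, all functions $h_{\sigma,l}$ and $\ell_\sigma$ have coefficients of polynomial bit length. Hence for $\eta=2^{-\operatorname{poly}(L)}$ small enough, the point in step 2 lies in $\operatorname{int}\Omega$, satisfies $\underline u<f<\bar u$, and is not a zero of any nonzero $h_{\sigma,l}$. It is therefore interior to an unsaturated region.

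In step 3, solve one LP for each nonconstant $h_{\sigma,l}$. On the hyperplane $h_{\sigma,l}=0$, maximize a common slack, capped at one, in the inequalities of $\Omega$ and in those $h_{\sigma,l'}\ge0$ that do not vanish identically on the hyperplane. The optimum is positive exactly when the hyperplane supports a facet meeting $\operatorname{int}\Omega$. The LP then supplies $\bar x$. Its bit length is polynomial in $L$ and does not grow during the run, since the LP depends only on $\sigma$ and $l$.

Let $\Gamma_{\sigma'}$ be the neighbor given by Lemma 1(a). Each nonzero function defining $\Gamma_{\sigma'}$ is either positive at $\bar x$, and then at least $2^{-\operatorname{poly}(L)}$, or it vanishes on the facet and increases along $a$. So one step length $\eta=2^{-\operatorname{poly}(L)}$ places $\bar x+\eta a$ in the interior of the neighbor in every case.

By Lemma 4, the algorithm ends with $\mathcal S$ equal to the set of all $\nu$ unsaturated patterns. Each pattern costs at most $2p$ LPs and $2p$ QPs. Together with Lemma 5(b), this gives the size and time bounds.

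**Exactness.** Lemma 5 gives $\hat f_{\rm d}\le f$. Let $x\in\Omega$.

- If $f(x)=\underline u$, the constant term attains $f(x)$.
- If $\underline u<f(x)<\bar u$, then $x$ lies in an unsaturated region $\Gamma_\sigma$, and $\hat T_\sigma(x)=f(x)$.
- If $f(x)=\bar u$, then $t_-\ge0$ in Lemma 3. The point $x+t_-d$ is a limit of points of $\Omega$ at which $\underline u<f<\bar u$. It thus lies in an unsaturated region $\Gamma_\sigma$, and $\hat T_\sigma(x)\ge T_\sigma(x+t_-d)=\bar u$.

Hence $\hat f_{\rm d}=f$ on $\Omega$. The conjunctive case is symmetric, with $t_+$ in place of $t_-$. ∎

**Remark 1.** Step 3 also certifies samples obtained in any other way. On a $d$-cylinder, a nonempty set $\mathcal S$ of unsaturated occurring patterns is complete if and only if one pass of step 3 adds nothing. This takes at most $2p|\mathcal S|$ LPs and as many QPs.

## 4 Computational complexity

### 4.1 Number of samples and size of the control law

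Theorem 6 bounds the cost by $\nu$, which is a property of the optimization problem. It remains to bound $\nu$ by a property of the function $f$.

Call the data *regular* if $\ell_\sigma\ne\ell_{\sigma'}$ for all distinct $\sigma,\sigma'\in\{-,0,+\}^p$ with $\sigma_1=\sigma'_1=0$. For regular data, $\nu\le M$ on every domain.

**Lemma 7.** Fix the dimensions, the horizon, $\mathcal U$ and $\mathcal Y$.

(a) If $P$ is the stabilizing solution of the algebraic Riccati equation for $(A,B,Q,R)$, then almost all $(A,B,C,Q,R)$ give regular data.

(b) If $P$ is a free parameter, the data are regular outside a proper algebraic set.

*Proof.* There are finitely many pairs $\sigma\ne\sigma'$, so fix one. Put $\Delta=\ell_\sigma(0)-\ell_{\sigma'}(0)$.

(a) Let $\zeta^\sigma\in\mathbb R^p$ have the entry $\underline z_j$, $0$ or $\bar z_j$ according as $\sigma_j$ is $-$, $0$ or $+$. Since $\underline z<0<\bar z$, the vector $\zeta^\sigma-\zeta^{\sigma'}$ is nonzero. Denote its blocks by $\delta u_k$ and $\delta v_k$.

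Uncontrollable pairs $(A,B)$ form a null set. On the open set of data with $(A,B)$ controllable, the Riccati solution is real analytic. This follows from the implicit function theorem, because the linearized equation is a Lyapunov equation for a stable closed-loop matrix. Hence $\Delta$ is analytic there. It suffices to show that it vanishes identically on no connected component.

Replacing $A$ by $\alpha A$ with $0<\alpha\le1$ preserves controllability. Every component therefore contains an open set of pairs $(A,B)$ with $A$ Schur stable. For such a pair, take $Q=\varepsilon Q_0$ and $C=\varepsilon C_0$. Then

$$P=\varepsilon P_0+O(\varepsilon^2),\qquad P_0=Q_0+A^TP_0A,$$

and $H=H^0+\varepsilon H^1+O(\varepsilon^2)$ with $H^0$ diagonal and positive definite. In the first row of $H^1$, the block belonging to $u_k$ is $(A^kb)^TP_0B$, and the block belonging to $v_k$ is $-(C_0A^{k-1}b)^T$. Solving (3) at $x=0$ gives $\Delta=-\varepsilon\Theta/\rho+O(\varepsilon^2)$, where

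$$
\Theta=\sum_{k=0}^{N-1}\Big[(A^kb)^TP_0B\,\delta u_k-\delta v_{k+1}^TC_0A^kb\Big].
$$

If $\Delta$ vanished on the component, the polynomial $\Theta$ would vanish on an open set of $(A,B,P_0,C_0)$, and so identically. Now set $A=\alpha I$ and $P_0=I$. The coefficient of $\alpha^k$ is

$$b^TB\,\delta u_k-\delta v_{k+1}^TC_0b.$$

This is a nonzero polynomial in $(B,C_0)$ whenever $(\delta u_k,\delta v_{k+1})\ne0$, a contradiction.

(b) With $P$ free, $\Delta$ is a rational function of the data. By (a) it is not identically zero. ∎

Lemma 7 may exclude a particular plant, such as a chain of integrators. The next lemma holds for every plant.

**Lemma 8.** Let $n_y=0$. Fix the horizon and any $A,B,Q$ as in Assumption 1. For all $(R,P)$ outside a proper algebraic set, adjacent unsaturated regions have different affine functions.

*Proof.* Adjacent regions have different sets of free indices. Otherwise some $z_j^*$ would equal both of its bounds on the common facet. It therefore suffices to fix patterns $\sigma,\sigma'$ with $\sigma_1=\sigma'_1=0$ and different free sets, and to show that their gains differ as rational functions of $(R,P)$. Primes denote the quantities belonging to $\sigma'$.

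**The gain.** In the minimization defining $V$, set the variables that are not free in $\sigma$ to zero and drop the bounds on the others. Write the resulting value as $\frac12y^T\Pi y$. The gain of $\ell_\sigma$ is

$$-\frac{b^T\Pi A}{\rho+b^T\Pi b}.$$

Its product with $d$ determines $b^T\Pi b$. Since $A$ is invertible, the gain then determines $\Pi b$. It remains to find weights with $\Pi b\ne\Pi'b$.

**A recursion.** Let $b_i$ be the columns of $B$. Put $E_k=\sum b_ib_i^T/R_{ii}$, summed over the free inputs at time $k$, with $z_1$ omitted. Replace the terminal cost by a linear term $\lambda_N^Tx_N$. The optimality conditions are

$$
x_1=y-E_0\lambda_1,\qquad x_{k+1}=Ax_k-E_k\lambda_{k+1},\qquad \lambda_k=Qx_k+A^T\lambda_{k+1}\quad(1\le k<N).
$$

By induction $x_k=\Psi_ky-W_k\lambda_k$, where $\Psi_1=I$, $W_1=E_0$ and

$$
\begin{aligned}
\Psi_{k+1}&=A(I+W_kQ)^{-1}\Psi_k,\\
W_{k+1}&=A\big[Q^{-1}-(Q+QW_kQ)^{-1}\big]A^T+E_k.
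\end{aligned}\tag{7}
$$

The bracket lies between $0$ and $Q^{-1}$, and it is an injective function of $W_k\succeq0$. Thus every $W_k$ is positive semidefinite and every $\Psi_k$ is invertible. None of these matrices depends on $P$.

**Choice of $R$.** Let $k$ be the last time at which the two free sets differ, and let input $i$ be free at time $k$ in exactly one of them. Let $R_{ii}\to0$ with the other weights fixed. Then $E_k-E'_k$ is unbounded, while the bracket in (7) stays bounded. So $W_{k+1}\ne W'_{k+1}$ for some $R$. The later steps of (7) apply the same injective maps to both matrices, and hence $W_N\ne W'_N$. Fix this $R$.

**Choice of $P$.** Choose $w$ such that $w^T\Psi_Nb\ne0$ and such that $\gamma=w^TW_Nw$ differs from $\gamma'=w^TW'_Nw$. Take $P=\alpha ww^T$ with $\alpha\ge0$. The condition $\lambda_N=Px_N$ gives

$$w^Tx_N=\frac{w^T\Psi_Ny}{1+\alpha\gamma}.$$

The derivative of the optimal value with respect to $\alpha$ is $\frac12(w^Tx_N)^2$. Integrating gives

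$$
\Pi b=\Pi b\big|_{\alpha=0}+\frac{\alpha}{1+\alpha\gamma}\,(w^T\Psi_Nb)\,\Psi_N^Tw,
$$

and likewise for $\Pi'b$. The functions $1$, $\alpha/(1+\alpha\gamma)$ and $\alpha/(1+\alpha\gamma')$ are linearly independent, and $(w^T\Psi_Nb)\Psi_N^Tw\ne0$. Hence $\Pi b\ne\Pi'b$ for some $\alpha$. By continuity this also holds for some $P\succ0$. ∎

**Theorem 9.** Let Assumption 1 hold and let $\Omega$ be a $d$-cylinder.

(a) For regular data, and so for almost all data, Algorithm 1 solves at most $2pM$ QPs and $2pM$ LPs, and runs in time

$$M\cdot\operatorname{poly}(L).$$

Each returned expression has at most $(p+1)^2$ times as many literals as the smallest error-free lattice expression of any nesting depth.

(b) Let $n_y=0$. For every $A,B,Q$ and almost all $(R,P)$, Algorithm 1 runs in time

$$N_{\rm d}N_{\rm c}\cdot\operatorname{poly}(L),$$

where $N_{\rm d}$ and $N_{\rm c}$ are the least numbers of terms in an error-free disjunctive and conjunctive expression.

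*Proof.* For regular data, the $\nu$ unsaturated regions have distinct affine functions. By Lemma 3 these are nonconstant, and both constants $\underline u$ and $\bar u$ occur. So $M=\nu+2$, and (a) follows from Theorem 6, Lemma 7 and Lemma 2(a). Part (b) follows from Theorem 6, Lemma 8 and Lemma 2(b). ∎

**Remark 2.** The algorithm does not need to know $M$, $N_{\rm d}$ or $N_{\rm c}$. For exceptional data its output is still error-free, and only the bounds of Theorem 9 may fail. A hyperbox $\Omega_0$ is handled by passing to $\Omega_0+\mathbb Rd$, and the size of the law is then measured on that larger set.

### 4.2 Number of critical regions

In this subsection $n_u=1$ and $n_y=0$. Let $\Phi(x)=Ax+bf(x)$ be the closed-loop map. Call $\Omega$ *shift-invariant* if every $x\in\Omega$ satisfies

$$
\Phi(x)\in\Omega,\qquad \sigma(\Phi(x))=(\sigma_2(x),\dots,\sigma_N(x),0).
$$

This is the usual situation for the constrained linear quadratic regulator. Let $P$ be the Riccati solution, and let $\Omega$ be an invariant polytope of the infinite-horizon regulator on which its cost is bounded. For $N$ large enough, (1) reproduces the infinite-horizon solution on $\Omega$, and all inputs from time $N$ on are unsaturated [15, 16]. The principle of optimality then gives shift-invariance.

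**Theorem 10.** Let Assumption 1 hold with $n_u=1$ and $n_y=0$.

(a) If $\Omega$ is shift-invariant, then $r\le1+2N\nu$. For regular data, $r\le1+2NM$.

(b) Let $\Omega=\mathbb R^n$, and let $r_k,\nu_k,M_k$ refer to horizon $k$. Then $r_N\le1+2\sum_{k=1}^N\nu_k$. If the data are regular at every horizon $k\le N$, then $r_N\le2N\max_{k\le N}M_k$.

*Proof.* By the optimality condition of (4), $\Phi$ has the continuous inverse

$$y\mapsto A^{-1}\big(y-b\operatorname{sat}(-b^T\nabla V(y)/\rho)\big).$$

So $\Phi$ is a homeomorphism. Write $\sigma(x)=(\sigma_1,\pi)$. By the principle of optimality, the tail $\pi$ is the pattern of $\Phi(x)$ at horizon $N-1$.

*Claim. If $(+,\pi)$ and $(-,\pi)$ occur in $\Omega$, then so does $(0,\pi)$.*

Take interior points $x^+$ and $x^-$ of the two regions, and put $y^\pm=\Phi(x^\pm)$. Since $\Phi$ is open, both $y^\pm$ are interior to the convex set of states with pattern $\pi$ at horizon $N-1$. On that set $\nabla V$ is affine.

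The derivative $\mu=\rho u+b^T\nabla V(y)$ is nonpositive at $(\bar u,y^+)$ and nonnegative at $(\underline u,y^-)$. Both inequalities are strict, because $\mu$ increases strictly as the state moves along $d$ and the points $x^\pm$ are interior.

Hence $\mu=0$ at some proper convex combination $(x,u,y)$ of $(x^+,\bar u,y^+)$ and $(x^-,\underline u,y^-)$. There $x\in\operatorname{int}\Omega$ and $y=Ax+bu$, so $f(x)=u\in(\underline u,\bar u)$ and $\Phi(x)=y$. The point $y$ is again interior to the set of states with pattern $\pi$. By continuity, all states near $x$ have pattern $(0,\pi)$. This proves the claim.

Thus a tail has at most three occurring extensions, and if it has more than one, then one of them is unsaturated.

For (b), the tail of an occurring pattern occurs at the next shorter horizon, since $\Phi$ is open. So $r_k\le r_{k-1}+2\nu_k$, with $r_0=1$. For regular data, $\nu_k=M_k-2$.

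For (a), let $\mathcal P_k$ be the set of occurring patterns whose entries after position $k$ are zero. The shift $\sigma\mapsto(\sigma_2,\dots,\sigma_N,0)$ maps $\mathcal P_k$ into $\mathcal P_{k-1}$, since $\Phi$ is open and $\Omega$ is shift-invariant. Hence $|\mathcal P_k|\le|\mathcal P_{k-1}|+2\nu$. Finally, $|\mathcal P_0|\le1$ and $|\mathcal P_N|=r$. ∎

**Corollary 11.** In the setting of Theorem 10(a), with regular data, error-free disjunctive and conjunctive expressions can be computed by solving $O(N^2M)$ LPs and QPs. Conversely, every error-free lattice expression has at least $(r-1)/(2N)$ literals.

*Proof.* Run steps 2 and 3 of Algorithm 1 from any $x'\in\operatorname{int}\Omega$, keeping all sampled patterns. By Lemma 1(b), all $r\le1+2NM$ regions are found, and each costs at most $2N$ LPs and $2N$ QPs. By Lemma 5(a), $\max_\sigma T_\sigma=f=\min_\sigma S_\sigma$ on $\Omega$. The lower bound follows from Lemma 2(a). ∎

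For a generic regulator of this kind, passing from critical regions to distinct affine functions therefore saves at most a factor of about $2N$.

### 4.3 Limits of error-free construction

**Theorem 12.** The following decision problems are coNP-hard, for problems satisfying Assumption 1 with $n_u=1$ and $n_y=0$.

(a) Decide whether $f=\bar u$ throughout a given hyperbox.

(b) After one hard inequality on the terminal state is added to (1), decide whether the control law equals a given minimum of two affine functions on the feasible part of a given $d$-cylinder.

(c) Decide whether $f=\operatorname{sat}\ell$ on a given $d$-cylinder, for a given affine function $\ell$.

The answers for the constructed instances are unchanged by small perturbations of all problem data in (a), and of the weights in (b). Unless P = NP, in none of these settings can an error-free disjunctive and conjunctive pair always be computed in time polynomial in $L$ and the size of the smallest such pair.

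*Proof.* **The plant.** Let $x=(\xi,w)$ with $\xi\in\mathbb R^N$. Let $Z$ be the cyclic shift with $Ze_{j+1}=e_j$ and $Ze_1=e_N$. Take

$$
\xi_{k+1}=Z\xi_k+e_Nu_k,\qquad w_{k+1}=w_k,\qquad |u_k|\le1.\tag{8}
$$

From now on, subscripts of $\xi$ and $w$ denote components of the initial state. Here $z_j=u_{j-1}$ and $d=e_1$. The terminal state is $(s,w)$ with $s=\xi+z$. The first block of the state at time $k$ is a permutation of $(s_1,\dots,s_k,\xi_{k+1},\dots,\xi_N)$. The weights $Q=\eta I$ and $R=\eta$ therefore contribute only diagonal entries to $H$.

**The cost.** Deciding whether a graph has a cut with at least $\theta$ edges is NP-complete [17]. Given a graph with vertices $1,\dots,q$ and $m$ edges, put $N=2m+1$ and $w=(w_0,\dots,w_q)$. Let $a_2(w),\dots,a_N(w)$ list the forms $\pm(w_i-w_{i'})$ for the edges $\{i,i'\}$. Take the positive definite terminal cost

$$
\tfrac12(s_1-w_0)^2+\tfrac12\sum_{j=2}^N\big(s_j-s_1-a_j(w)\big)^2+\tfrac12\|w\|^2.
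$$

Put $c(w)=\sum_{\{i,i'\}}|w_i-w_{i'}|$, summed over the edges. This function is convex, so its maximum over $[0,1]^q$ is the size of a maximum cut.

Let $\mu(x,u)$ be the derivative with respect to $u$ of the objective in (4). First consider the limit $\eta=0$, with

$$s_1=1,\qquad \xi_j=0\ \ (j\ge2),\qquad w_0=\theta+\tfrac12,\qquad w_1,\dots,w_q\in[0,1].$$

The minimizing values of the other variables are $z_j=\min\{1,1+a_j(w)\}$. Since $\sum_ja_j=0$ and $\sum_j\min\{0,a_j\}=-c(w)$,

$$
\mu=1-w_0-\sum_{j\ge2}\big(z_j-1-a_j(w)\big)=c(w)-\theta+\tfrac12.
$$

Now let $\mathcal B$ be the hyperbox given by $\|\xi\|_\infty\le\eta$, $|w_0-\theta-\frac12|\le\eta$ and $w_1,\dots,w_q\in[0,1]$. The minimizer of a strongly convex quadratic over a fixed box moves by at most the change in the gradient divided by the least eigenvalue of the Hessian. At $\eta=0$ the Hessian in $z_2,\dots,z_N$ is the identity. Hence one can compute $\eta>0$ of polynomial bit length such that

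$$
\big|\mu(x,u)-\big(c(w)-\theta+\tfrac12\big)\big|\le\tfrac18\tag{9}
$$

whenever $x\in\mathcal B+\mathbb Rd$, $|u|\le1$ and $|\xi_1+u-1|\le\eta$.

These pairs $(x,u)$ form a compact set. If there is no cut of size at least $\theta$, then $\mu\le-\frac38$ throughout this set. If there is one, then $\mu\ge\frac38$ at the corresponding $w$. Both signs persist under small perturbations of the data.

**(a)** By convexity, $f(x)=1$ if and only if $\mu(x,1)\le0$. So $f=1$ on $\mathcal B$ exactly when there is no cut of size at least $\theta$.

**(b)** Add the terminal constraint $s_1\le1$, and consider $\mathcal B+\mathbb Rd$. The feasible states are those with $\xi_1\le2$. The largest feasible first input is $\hat u=\min\{1,1-\xi_1\}$, and it is optimal if and only if $\mu(x,\hat u)\le0$, or $\xi_1=2$.

For $0\le\xi_1\le2$, estimate (9) applies to $(x,\hat u)$. For $\xi_1<0$, the value $\mu(x,1)$ is at most its value at $\xi_1=0$, since $\mu$ increases along $d$. So the control law equals $\hat u$ exactly when there is no cut of size at least $\theta$.

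**(c)** Lengthen the shift and the horizon by one. Call the new first input $z_0$ and the new state component $\xi_0$, so that $d$ is now the $\xi_0$-direction. Add $\frac12(s_0-s_1)^2$ to the terminal cost, where $s_0=\xi_0+z_0$. The domain is $\mathbb R\times\mathcal B$.

The gradient component $g_0$ involves only the state, $z_0$ and $z_1$, and the coefficient of $z_1$ is $-1$. Let $\ell(x)$ be the value of $z_0$ for which $g_0=0$ when $z_1=1$. It is affine, with negative slope along $d$.

At a state with $|\ell(x)|\le1$, fix $z_0=\ell(x)$ and $z_1=1$, and minimize over the other variables. Then $g_0=0$, which gives $s_0-s_1=O(N\eta)$. After decreasing $\eta$, the component $g_1$ is therefore within $\frac14$ of $c(w)-\theta+\frac12$.

If there is no cut of size at least $\theta$, then $g_1<0$ and this point is optimal. So $f=\ell$ wherever $|\ell|\le1$, and Lemma 3 gives $f=\operatorname{sat}\ell$ on the cylinder.

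If there is such a cut, choose a state with the corresponding $w$ and with $\ell(x)=0$. Suppose that $f(x)=0$. Then $g_0=0$ at the optimum, which forces $z_1=1$. But then $g_1>0$, contradicting optimality. So $f\ne\operatorname{sat}\ell$.

**Output-polynomial algorithms.** In each case the candidate law has disjunctive and conjunctive forms with at most three literals. Run a supposed output-polynomial algorithm for the time it would need if the candidate were correct. If it has not stopped, the candidate is wrong. Otherwise compare its output with the candidate. One function is at most another if and only if each of its disjunctive terms is at most each conjunctive term of the other, and each such comparison is an LP. The cut problem would thus be solved in polynomial time. ∎

**Remark 3.** In case (a), if all samples return the constant $\bar u$, the two approximations of [8] coincide. It remains coNP-hard to decide whether they are error-free. The completeness hypothesis of [8] therefore has no polynomial-time test on hyperboxes unless P = NP, even without state constraints.

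## 5 Examples

**Example 1 (exponentially many regions are skipped).** Take the plant (8) without $w$, the terminal cost

$$\tfrac12s_1^2+\tfrac12\sum_{j\ge2}(s_j-s_1)^2,$$

and the $d$-cylinder $\Omega=\{\xi:|\xi_j|\le\frac12\text{ for }j\ge2\}$.

The unconstrained optimizer is $z=G\xi$, where $G\to-I$ as $Q,R\to0$. For small $Q$ and $R$, it satisfies $|z_j|<1$ for all $j\ge2$ at every state of $\Omega$ with $|(G\xi)_1|\le1$. By Lemma 3, $f=\operatorname{sat}(G\xi)_1$ on $\Omega$. Thus $\nu=1$ and $M=3$, and Algorithm 1 solves at most $2N+2$ QPs.

Now take $\xi_1=2$ and $\xi_j=\pm\frac14$ for $j\ge2$. In the limit $Q=R=0$, the optimizer is $z_1=-1$ and $z_j=\operatorname{sat}(1-\xi_j)$, and $g_1\ge1$. If $\xi_j=\frac14$, then $z_j=\frac34$ is free. If $\xi_j=-\frac14$, then $z_j=1$ and $g_j=-\frac14$. Strict complementarity holds, so these $2^{N-1}$ patterns persist under small changes of the state and the weights.

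Hence $r\ge2^{N-1}$ for an open set of weights. No method that lists all critical regions is output-polynomial on $d$-cylinders.

**Example 2 (the factor $2N$ is attained).** Take $x_{k+1}=x_k+u_k$ on $\Omega=\mathbb R$, with $|u_k|\le1$ and any positive weights. The optimality conditions are

$$\lambda_N=Px_N,\qquad u_k=\operatorname{sat}(-\lambda_{k+1}/R),\qquad x_k=x_{k+1}-u_k,\qquad \lambda_k=Qx_k+\lambda_{k+1}.$$

For $x_N>0$ they give $\lambda_1>\dots>\lambda_N>0$, and each $\lambda_k$ increases continuously from $0$ to $\infty$ with $x_N$. The case $x_N<0$ is symmetric. The occurring patterns therefore consist of $k$ equal signs followed by $N-k$ zeros, for $0\le k\le N$. So $\nu_k=1$ at every horizon and $r_N=2N+1$, which is equality in the first bound of Theorem 10(b).

## 6 Conclusions and future work

For input-constrained linear MPC under Assumption 1, the control law on a $d$-cylinder is determined by a connected layer of unsaturated regions. Sampling this layer gives error-free disjunctive and conjunctive lattice expressions and a deterministic certificate. For almost all data, the cost is linear in the number of distinct affine functions, and the expressions are within a factor $(p+1)^2$ of the smallest possible. A similar bound on the number of samples holds for generic single-input regulators without soft constraints on shift-invariant domains. The restrictions on the domain, on hard state constraints and on exceptional weights cannot simply be dropped unless P = NP.

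The control law itself may be exponentially large, and then so is the running time. The analysis assumes exact arithmetic, and no numerical study is reported. Non-diagonal input weights, rate constraints and a multi-input version of Theorem 10 remain open. The reductions in Theorem 12 use a growing state dimension, so the complexity of the input-constrained problem on hyperboxes in fixed dimension is also left open.

## References

[1] A. Bemporad, M. Morari, V. Dua, E. N. Pistikopoulos. The explicit linear quadratic regulator for constrained systems. *Automatica* 38, 2002.

[2] T. Geyer, F. D. Torrisi, M. Morari. Optimal complexity reduction of polyhedral piecewise affine systems. *Automatica* 44, 2008.

[3] M. Kvasnica, M. Fikar. Clipping-based complexity reduction in explicit MPC. *IEEE Transactions on Automatic Control* 57, 2012.

[4] C. Wen, X. Ma, B. E. Ydstie. Analytical expression of explicit MPC solution via lattice piecewise-affine function. *Automatica* 45, 2009.

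[5] J. Xu, T. J. J. van den Boom, B. De Schutter, S. Wang. Irredundant lattice representations of continuous piecewise affine functions. *Automatica* 70, 2016.

[6] S. Columbano, K. Fukuda, C. N. Jones. An output-sensitive algorithm for multi-parametric LCPs with sufficient matrices. In *Polyhedral Computation*, CRM Proceedings and Lecture Notes 48, 2009.

[7] D. Arnström, D. Axehill. A high-performant multi-parametric quadratic programming solver. *IEEE Conference on Decision and Control*, 2024.

[8] J. Xu, Y. Lou, B. De Schutter, Z. Xiong. Error-free approximation of explicit linear MPC through lattice piecewise affine expression. arXiv:2110.00201.

[9] M. Mönnigmann. On the structure of the set of active sets in constrained linear quadratic regulation. *Automatica* 106, 2019.

[10] X. Li, K. Liu, K. You. APX-hardness of computing Lipschitz constants for multi-parametric quadratic programs. arXiv:2606.03862.

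[11] V. Froese, M. Grillo, M. Skutella. Complexity of injectivity and verification of ReLU neural networks. arXiv:2405.19805.

[12] S. M. Robinson. Normal maps induced by linear transformations. *Mathematics of Operations Research* 17, 1992.

[13] J.-S. Pang. A posteriori error bounds for the linearly-constrained variational inequality problem. *Mathematics of Operations Research* 12, 1987.

[14] M. K. Kozlov, S. P. Tarasov, L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics* 20, 1980.

[15] D. Chmielewski, V. Manousiouthakis. On constrained infinite-time linear quadratic optimal control. *Systems & Control Letters* 29, 1996.

[16] P. O. M. Scokaert, J. B. Rawlings. Constrained linear quadratic regulation. *IEEE Transactions on Automatic Control* 43, 1998.

[17] M. R. Garey, D. S. Johnson, L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science* 1, 1976.
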